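# Belief propagation fixed-points that no local algorithm can find

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) always has a fixed-point when the potentials are positive, although its iterations need not reach one. Many other message-passing schemes have been designed to solve the same equations. It is natural to hope that some scheme always approaches a fixed-point at a rate independent of the size of the network.

We show that none does. We construct a homogeneous hidden Markov model on the square lattice, with strictly positive potentials, a large finite state space and independent observations. On an $L\times L$ grid or torus, every algorithm using $o(L)$ rounds of message passing makes decisions that are asymptotically uncorrelated with those of every BP fixed-point. On the infinite lattice, no fixed-point is a measurable, translation-covariant function of the observations. Yet the true posterior there is almost surely unique, and its marginals can be computed to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds.

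No fixed size of square cluster removes the obstruction. For every $K$, a subdivided version of the network has the same property for the positive stationary points of the Kikuchi approximations with $k\times k$ clusters, $2\le k\le K$.

## 1 Introduction

Yedidia, Freeman and Weiss [18] identified the fixed-points of BP with the stationary points of the Bethe free energy, and deduced that a fixed-point exists. They also introduced generalized belief propagation (GBP), which solves the stationarity equations of a Kikuchi approximation and which converged on square lattices where BP did not.

Their work suggests that a failure to converge is a defect of the update rule. On a finite graph there is much to support this view. Double-loop methods decrease the free energy at every step [5, 20], and Shin [12] solves the BP equations of sparse binary models up to a small residual in polynomially many iterations. On the other hand, the known guarantees of approaching a fixed-point at a rate independent of the graph size require special structure, such as weak interactions [14] or ferromagnetic interactions in a positive field [3].

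This paper asks whether the existence theorem of [18] can be made local. Can each node approximate its belief at some fixed-point, consistently with the other nodes, by looking only at nearby evidence? We allow any update rule, unlimited computation, shared randomness, and any choice of fixed-point, stable or not. The answer is no, even for a model in which exact inference is local, and the number of rounds needed is of the order of the diameter.

## 2 BP fixed-points need not be locally computable

We consider a pairwise Markov random field on $\mathbb Z^2$. Node $v$ has a hidden state $x_v$ and an observation $y_v$, with likelihood $\psi(x_v,y_v)$. Writing $\partial v$ for the neighbors of $v$, the BP equations and beliefs are

$$m_{vw}(x_w)\propto\sum_{x_v}\psi_{vw}(x_v,x_w)\,\psi(x_v,y_v)\prod_{u\in\partial v\setminus w}m_{uv}(x_v),\tag{1}$$

$$b_v(x_v)\propto\psi(x_v,y_v)\prod_{u\in\partial v}m_{uv}(x_v).\tag{2}$$

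Let $\Lambda$ be an $L\times L$ box. A *solution on $\Lambda$* is a set of positive messages, on the edges with an end in $\Lambda$, that satisfies (1) whenever $v\in\Lambda$. The messages entering from outside are arbitrary. Fixed-points on the grid with free boundary, on the $L\times L$ torus and on the infinite lattice all give solutions on $\Lambda$.

The state $x_v$ will contain a distinguished bit $s_v$. Put $X_v=b_v(s_v=1)$. The *decision* of a solution is $S_v=+1$ if $X_v>1/2$, and $S_v=-1$ otherwise.

A *$t$-round algorithm* outputs a sign $\hat S_v$ at each node. This may be any measurable function of $v$, of $L$, of the observations within graph distance $t$ of $v$, and of shared randomness $\xi$ independent of the observations.

**Claim 1:** There exist a finite state space, strictly positive horizontal and vertical compatibility matrices, a strictly positive likelihood with four observation values, and constants $C,c>0$ with the following properties.

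(a) Observations generated by the model on $\mathbb Z^2$ are independent and uniform. We give $y$ this law from now on.

(b) Almost surely the posterior on $\mathbb Z^2$ has a unique Gibbs measure. Its marginal at $v$ is within $Ce^{-ct}$, in total variation, of a function of the observations within distance $t$ of $v$.

(c) For all $L,t\ge1$ and every $t$-round algorithm,

$$\mathbb E\ \max_{\text{solutions on }\Lambda}\ \Big|\frac1{L^2}\sum_{v\in\Lambda}\hat S_vS_v\Big|\ \le\ C\Big(\frac tL\Big)^{1/12}.\tag{3}$$

The same bound holds for algorithms and fixed-points on the torus.

The maximum is inside the expectation, so the solution may be chosen after seeing the algorithm's output. The order $L$ cannot be increased, because $2L$ rounds let every node see the whole box.

The proof occupies sections 2.1 to 2.5. Constants denoted by $C$ depend only on the model and may change from line to line.

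### 2.1 The network

We first fix an amplifier made of noisy NAND gates, as in the classical constructions of von Neumann and Valiant [15, 16]. For $0\le\rho<1/2$ and an even integer $h$, let

$$\nu(x)=\rho+(1-2\rho)x,\qquad g(x)=1-\nu(\nu(x))^2,\qquad G=\nu\circ g^{h},$$

where $g^h$ is the $h$-fold iterate. The map $G$ is increasing on $[0,1]$. When $\rho=0$,

$$g(g(x))-x=x(1-x)(x^2+x-1).$$

In that case the even iterates tend to $0$ below $(\sqrt5-1)/2=0.618\ldots$ and to $1$ above it. We can therefore choose $h$, and then by continuity $\rho>0$, so that

$$G(0.61)<0.01,\qquad G(0.63)>0.99.\tag{4}$$

Put $M=2h+1$. A *word* consists of $M$ bits $(c_0,\dots,c_h;\,r_0,\dots,r_{h-1})$. Let $e_1,e_2$ be the unit vectors. The state of node $v$ is $x_v=(s,\alpha^1,\alpha^2)$, where $s$ is a bit and $\alpha^d=(c^d_j;r^d_j)$ is a word "received from" $v+e_d$. From its state a node computes

$$z_0=s,\qquad z_{j+1}=\mathrm{NAND}(r^1_j,r^2_j)\quad(0\le j<h).$$

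The word that it "sends to" $v-e_d$ is

$$\omega^d(x_v)=(z_0,\dots,z_h;\ c^{3-d}_0,\dots,c^{3-d}_{h-1}).$$

Thus, for $j<h$, the bit $z_j$ travels from $v$ to $v-(1,1)$ along both sides of a plaquette, and the two copies enter a NAND gate.

Let $Q_\rho(\alpha\mid\omega)$ be the channel that flips each bit of a word independently with probability $\rho$. The compatibility matrices are

$$\psi_{v,v+e_d}(x_v,x_{v+e_d})=Q_\rho\big(\alpha^d_v\mid\omega^d(x_{v+e_d})\big).\tag{5}$$

An observation is a pair $y_v=(d_v,\sigma_v)\in\{1,2\}\times\{\pm1\}$, with likelihood

$$\psi\big(x,(d,\sigma)\big)=\tfrac14\Big(1+\sigma\,\theta_d\,(-1)^{s+c^d_h}\Big),\qquad\theta_1=\tfrac12,\quad\theta_2=\tfrac13.\tag{6}$$

All these potentials are strictly positive.

Call $\ell(v)=v_1+v_2$ the *level* of $v$ and $o(v)=v_1-v_2$ its *offset*. Under the prior defined by (5), the $s_v$ are independent fair bits. Each received bit is computed from channel noise and an $s$-bit at a higher level.

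**Proof of claim 1(a):** By (6), $d_v$ is uniform and independent of the hidden states. The sign $\sigma_v$ is the product of $(-1)^{s_v+c_h^{d_v}}$ and a noise sign. The bit $s_v$ is independent of everything else in this expression, jointly with all other observations at levels at least $\ell(v)$. Revealing any finite set of observations in order of decreasing level shows that they are independent and uniform. □

### 2.2 Lines of descent

Given $y$, equation (6) couples $s_v$ to a bit computed from $s_{p(v)}$, where

$$p(v)=v+e_{d_v}+(h,h).$$

We call $p(v)$ the *parent* of $v$. It lies $M$ levels above $v$. A node has at most two children, and two children have different values of $d$. The lines $v,p(v),p^2(v),\dots$ are the coalescing random walks of Scheidegger's river model [11].

Let $D_n(w)=\{u:p^n(u)=w\}$ and $q_n=\mathbb P(D_n(w)\ne\emptyset)$. We need the following standard estimates.

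**Lemma 1:** For $n\ge1$ we have $\mathbb E|D_n(w)|=1$, $\ q_n\le C/\sqrt n$, and $\mathbb E|D_n(w)|^2\le C\sqrt n$.

**Proof:** By induction, $D_n(w)$ is a set of consecutive nodes in one level. Suppose it has $k\ge1$ members. Then $k-1$ nodes have both of their possible parents in $D_n(w)$, and two further nodes, one at each end, have exactly one. These two join $D_{n+1}(w)$ independently with probability $1/2$.

So $|D_n(w)|$ is a walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$, started at $1$ and absorbed at $0$. It is a martingale, which gives the mean. By reflection, $q_n$ is the probability that the unabsorbed walk started at $0$ lies in $\{0,1\}$ at time $n$, and this is at most $C/\sqrt n$. Finally, $\mathbb E|D_n(w)|^2=1+\frac12\sum_{k<n}q_k$. □

Fix integers $N\ge1$ and $R\ge2N$. Call $v$ *clean* if $D_R(w)=\emptyset$ for all $w$ within distance $2M$ of $v$. Call $u$ *good* if $u,p(u),\dots,p^N(u)$ are all clean. These properties depend only on the directions $d$, and not on the signs $\sigma$.

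**Lemma 2:** $\mathbb P(u\text{ is not good})\le C(N/R)^{1/3}$.

**Proof:** Let $W(w)=\max_{k\le N}|o(p^k(w))-o(w)|$. This is the maximal displacement of a simple random walk, so $\mathbb P(W>a)\le N/a^2$ and $\mathbb EW\le2\sqrt N$.

If $u$ is not good, there are $k\le N$ and a node $v_0$ within distance $2M$ of $p^k(u)$ with $D_R(v_0)\neq\emptyset$. Hence some $w\in D_k(v_0)$ has $D_{R-N}(w)\ne\emptyset$. This node satisfies

$$|\ell(w)-\ell(u)|\le2M,\qquad|o(w)-o(u)|\le W(u)+W(w)+2M.$$

For fixed $w$, the set $D_{R-N}(w)$ depends on directions at levels below $\ell(w)$, while $W(w)$ depends on the remaining directions. They are therefore independent. We treat the event $W(u)>a$ separately and sum over $w$ to get

$$\mathbb P(u\text{ is not good})\le\frac N{a^2}+C\,q_{R-N}\,(a+\sqrt N).$$

Take $a=N^{1/3}R^{1/6}$ and apply lemma 1. □

### 2.3 Exact inference is local

Given $y$, the model is a Bayesian network on the individual bits. By (5), each received bit has a conditional law given one or two bits of the sender. Twice the expression (6) is a conditional law for $s_v$ given $c_h^{d_v}$.

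A directed path of bits visits the $s$-bits of successive generations. Since $q_n\to0$, almost surely every bit has finitely many descendants.

**Proof of claim 1(b):** Take the bits of $v$, their ancestor bits within distance $t$ of $v$, and all descendants of these. This set is finite and closed under taking children. In any Gibbs measure, its conditional law given all other bits is therefore the product of its own conditional probabilities. So $x_v$ is obtained by running the network forward from the values of its ancestors beyond distance $t$. This run uses only observations within distance $t$.

All sufficiently long ancestral paths of a given bit pass through a single bit $s_w$ within distance $M$, and then through $s_{p(w)},s_{p^2(w)},\dots$. We may generate each of these $s$-bits by making it a fresh fair bit with probability $1-\theta_d\ge1/2$. Otherwise it is a copy or a negation of its input, according to $\sigma$.

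Couple two runs with different starting values by giving them the same noise. They agree on a given bit of $v$ if one of the first $\lfloor t/M\rfloor$ of its $s$-ancestors is fresh. They therefore disagree on $x_v$ with probability at most $(2M+1)2^{-\lfloor t/M\rfloor}$, which is the required estimate. The same coupling applies to any finite set of nodes, and letting $t\to\infty$ gives uniqueness. □

### 2.4 The BP equations along a line of descent

**Lemma 3:** Suppose $v\in\Lambda$ is clean and has distance more than $(R+4)M$ from the complement of $\Lambda$. Then every solution on $\Lambda$ satisfies

$$X_v-\tfrac12=\sigma_v\,\theta_{d_v}\Big(G(X_{p(v)})-\tfrac12\Big).\tag{7}$$

**Proof:** Consider an edge between $u$ and $u+e_d$ inside $\Lambda$. By (1) and (5), the *downward* message into $u$ depends only on $\alpha^d_u$. We normalize it to a distribution $\pi^d_u$ on words. The *upward* message is proportional to $\lambda^d_u(\omega^d(x_{u+e_d}))$, where for every word $\omega$

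$$\lambda^d_u(\omega)=\sum_{x_u}Q_\rho(\alpha^d_u\mid\omega)\,\psi(x_u,y_u)\prod_{w\in\partial u\setminus\{u+e_d\}}m_{wu}(x_u).\tag{8}$$

Call the $M$ coordinates of this word *wires* from $u+e_d$ to $u$. A wire is *live* if $\lambda^d_u$ depends on that coordinate. A wire into $u$ *feeds* wires out of $u$ as follows:

- $c^d_j$, for $j<h$, feeds the wire $r_j$ towards $u-e_{3-d}$.
- $r^d_j$ feeds both outgoing wires $c_{j+1}$.
- $c^d_h$ feeds both outgoing wires $c_0$ if $d=d_u$, and feeds nothing otherwise.

Suppose $u$ and its neighbors lie in $\Lambda$. We claim that a live wire into $u$ feeds a live wire. The product of messages in (8) is proportional to

$$\pi^{3-d}_u(\alpha^{3-d}_u)\ \lambda^1_{u-e_1}(\omega^1(x_u))\ \lambda^2_{u-e_2}(\omega^2(x_u)).$$

Take a wire from $u+e_d$ that feeds no live wire. This product does not depend on the bit received on it. If the wire is $c_h^{d_u}$, the product does not depend on $s_u$ either, and summing over $s_u$ replaces $\psi$ by $1/2$. For any other wire, $\psi$ does not involve the received bit. In both cases that bit now appears only in its own factor of $Q_\rho$, which sums to one. The wire is thus not live, as claimed.

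Now let $w_j=p(v)-(j,j)$ for $0\le j\le h$, so that $w_h=v+e_{d_v}$. The *route* of $v$ consists of $v$, the nodes $w_j$, and the nodes $w_j-e_1$ and $w_j-e_2$ for $j<h$. It lies within distance $M$ of $v$.

Suppose a wire leaving a node of the route were live. It would start a chain of $(R+1)M$ live wires, each feeding the next, since such a chain stays away from the boundary of $\Lambda$. The wire types along a chain repeat in the order $c_0,r_0,c_1,\dots,r_{h-1},c_h$. The wires of type $c_0$ leave nodes $v_0,v_1,\dots,v_R$ with $p(v_{i+1})=v_i$, and $v_0$ is within distance $2M$ of $v$. This contradicts cleanness. Hence all upward messages into nodes of the route are constant.

At such a node $w$, the belief is proportional to $\psi(x_w,y_w)\pi^1_w(\alpha^1)\pi^2_w(\alpha^2)$. Under this belief the two words are independent, with laws $\pi^1_w$ and $\pi^2_w$. Each downward message out of $w$ is the law of the corresponding output word after the channel $Q_\rho$.

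Suppose $z_j=1$ has belief $x$ at $w_j$. Then $r^1_j$ and $r^2_j$ at $w_{j+1}$ are independent, and each equals $1$ with belief $\nu(\nu(x))$. So $z_{j+1}=1$ has belief $g(x)$ at $w_{j+1}$. After $h$ stages and one more channel, $c_h^{d_v}=1$ has belief $G(X_{p(v)})$ at $v$. Equation (6) now gives (7). □

Call a node *critical* in a given solution if $0.61<X_v<0.63$. For other nodes, put $\zeta_v=+1$ if $X_v\ge0.63$ and $\zeta_v=-1$ if $X_v\le0.61$.

**Lemma 4:** (i) If (7) holds at $v$ and $p(v)$ is not critical, then $v$ is not critical and $S_v=\zeta_v=\sigma_v\zeta_{p(v)}$. (ii) If (7) holds at two children of the same node, at most one of them is critical.

**Proof:** In case (i), equations (4) and (7) show that $X_v-\frac12$ has sign $\sigma_v\zeta_{p(v)}$ and magnitude at least $0.49/3>0.13$. In case (ii), one of the two values of $|X-\frac12|$ is $\theta_1/\theta_2=3/2$ times the other. They cannot both lie in $(0.11,0.13)$. □

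These lemmas explain the difference between BP and exact inference. The two inputs of each gate are really copies of one bit, so the true signal decays. BP treats them as independent, and the double counting restores the signal at every generation. A typical decision is then a product of signs along a very long line of ancestors. A solution could avoid committing to a sign by staying near the amplifier's unstable point, but it can do so along only one branch at each fork.

### 2.5 Proof of claim 1(c)

Let $\kappa=\lfloor(L/t)^{1/12}\rfloor$. We may assume $\kappa\ge2$, since otherwise (3) holds with $C=2$. Set

$$n=\kappa^4t,\qquad N=\kappa^8t,\qquad R=\kappa^{11}t\le L/\kappa.$$

Let $U$ be the set of good nodes of $\Lambda$ at distance more than $(2R+4)M$ from its complement. By lemma 2,

$$\mathbb E|\Lambda\setminus U|\le CRL+CL^2(N/R)^{1/3}\le CL^2/\kappa.\tag{9}$$

By lemma 3, every solution satisfies (7) at $u,p(u),\dots,p^N(u)$ for all $u\in U$.

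*Nodes with a critical ancestor.* Fix a solution, and let $\mathcal C$ be the set of critical nodes in $p^n(U)$. By lemma 4(i), the first $N-n$ ancestors of each node of $\mathcal C$ are critical. By lemma 4(ii), two of these ancestral lines cannot merge. So $p^{N-n}$ maps $\mathcal C$ injectively into $\{w\in\Lambda:D_N(w)\ne\emptyset\}$.

By Cauchy–Schwarz, the number of $u\in U$ with $p^n(u)$ critical is at most

$$B=\Big(\big|\{w\in\Lambda:D_N(w)\ne\emptyset\}\big|\ \sum_{w\in\Lambda}|D_n(w)|^2\Big)^{1/2}.$$

This quantity does not depend on the solution. Cauchy–Schwarz and lemma 1 give

$$\mathbb EB\le CL^2\big(q_N\sqrt n\big)^{1/2}\le CL^2(n/N)^{1/4}=CL^2/\kappa.\tag{10}$$

*The remaining nodes.* For $w\in\Lambda$ define

$$T_w=\sum_{u\in U\cap D_n(w)}\hat S_u\prod_{k=0}^{n-1}\sigma_{p^k(u)}.$$

This does not depend on the solution either. If $w$ is not critical, lemma 4(i) gives $\sum_{u\in U\cap D_n(w)}\hat S_uS_u=\zeta_wT_w$. Hence every solution satisfies

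$$\Big|\sum_{v\in\Lambda}\hat S_vS_v\Big|\le|\Lambda\setminus U|+B+\sum_{w\in\Lambda}|T_w|.\tag{11}$$

Condition on $\xi$ and on all the directions, which fixes $U$ and $p$. Expand $T_w^2$ as a sum over pairs $u,u'$, which necessarily lie in the same level. If $p^t(u)\ne p^t(u')$, the sign $\sigma_{p^t(u)}$ occurs exactly once in the two products. Its node is $Mt>t$ levels above $u$ and $u'$, so neither $\hat S_u$ nor $\hat S_{u'}$ depends on it. Such a pair contributes zero in expectation.

The number of other pairs is at most $\sum_{w'\in D_{n-t}(w)}|D_t(w')|^2$. Directions at different levels are independent, so lemma 1 gives $\mathbb ET_w^2\le C\sqrt t$. Since $T_w=0$ when $D_n(w)$ is empty,

$$\mathbb E|T_w|\le\big(q_n\,\mathbb ET_w^2\big)^{1/2}\le C(t/n)^{1/4}=C/\kappa.\tag{12}$$

Substituting (9), (10) and (12) into (11) proves (3).

For the torus, cut it open into a box and extend the observations independently outside. Only outputs at nodes of $U$ were used above, and their radius-$t$ neighborhoods do not meet the cut. □

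### 2.6 Special case: the infinite lattice

Let $\xi$ be any stationary random field independent of $y$. It may encode random initial messages, random update times, or the offset of a periodic schedule. A field is *covariant* if its value at $v$ is one fixed measurable function of $(y,\xi)$ translated by $v$.

**Corollary 1:** The model of claim 1 has no BP fixed-point on $\mathbb Z^2$ with covariant beliefs. Consequently, no sequence of covariant beliefs converges in probability at each node to the beliefs of a fixed-point.

**Proof:** Suppose the decisions $S_v$ of a fixed-point were covariant. By martingale convergence, there are a finite $t$ and a sign $\hat S_0$, depending on $\xi$ and the observations within distance $t$ of the origin, with $\mathbb P(\hat S_0\ne S_0)\le1/4$. Its translates form a $t$-round algorithm with $\mathbb E\hat S_vS_v\ge1/2$ for every $v$. This contradicts (3) for large $L$. The second statement follows because a limit in probability of covariant fields is covariant. □

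### 2.7 Special case: binary Bayesian networks

The large state space serves only to pack the construction into a homogeneous square lattice. Consider instead the infinite network of bits from section 2.3. Each bit has at most two parents and two children, and all conditional probabilities are bounded away from zero. Here $y$ specifies the network, and no bit is observed.

**Corollary 2:** The bound (3) and corollary 1 hold for the fixed-points of Pearl's algorithm [9] on this binary network.

**Proof:** An unobserved bit sends constant $\lambda$ messages if all the $\lambda$ messages that it receives are constant. Almost surely each bit has finitely many descendants, so all $\lambda$ messages are constant by induction. Each belief is then computed from the parents' beliefs as though the parents were independent. This gives (7) at every $v$, which is the only property of solutions used in section 2.5. □

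### 2.8 Implications

The existence theorem of [18] does extend to our infinite lattice. Take fixed-points on growing boxes and pass to a limit, using the fact that normalized messages lie in a compact set of positive vectors. If the boxes are translated at random first, the limit in law is a jointly stationary pair of observations and fixed-point messages. Corollary 1 shows that the next step is impossible: those messages cannot be generated covariantly from the observations and independent noise. In the terminology of Aldous and Bandyopadhyay [1], no stationary solution is endogenous.

Claim 1 concerns distance to a fixed-point, which differs from the residual studied by Shin [12]. Indeed, solving the model separately on $t\times t$ blocks satisfies all but an $O(1/t)$ fraction of the BP equations exactly. By (3), the result is still uncorrelated with every fixed-point as $L\to\infty$.

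Koehler [6] gives examples on which BP itself converges slowly, whereas (3) applies to all algorithms. Balliu et al. [2] show that on bounded-degree graphs, a local optimum of a local potential with finitely many labels can be found in polylogarithmically many rounds. The Bethe free energy is a local potential with continuous labels, and by (3) even approximating one of its stationary points can take polynomially many rounds.

The closest precedents that we know lie outside inference. Simon [13], Levy [7] and Hellman [4] construct games without measurable equilibria. Ochs and Oseledets [8] construct random maps of a ball without random fixed points. The idea of lemma 4(ii), that two successors cannot both remain undecided, is adapted from [4, 7]. The undetermined sign at infinity is familiar from Tsirelson's equation [19]. What we add is that the obstruction occurs in the stationarity equations of the Bethe free energy, for a positive lattice model with independent observations and a unique Gibbs measure, and that it gives a finite-volume bound of optimal order.

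Our proof uses the exact normalization of conditional probabilities in lemma 3. It does not cover arbitrary perturbations of the potentials, or the Ising spin glass used in the experiments of [18].

## 3 Kikuchi approximations

The double counting in our network takes place around single plaquettes, so one might expect larger clusters to remove the problem. We now show that no fixed size of square cluster does so for all networks.

For $K\ge2$, let $\Gamma_K$ be the part of the square lattice on the lines where some coordinate is divisible by $K$. Place the nodes of section 2.1, with their observations, at the *junctions* $K\mathbb Z^2$. Every other node of $\Gamma_K$ holds a word and is unobserved.

Replace each channel $Q_\rho$ by $K$ successive channels $Q_{\rho'}$ along the corresponding path, where $(1-2\rho')^K=1-2\rho$. The potentials remain strictly positive, and the exact posterior at the junctions is unchanged.

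As basic clusters we take the maximal intersections of $\Gamma_K$ with $k\times k$ squares. Equivalently, one may use all $k\times k$ squares of $\mathbb Z^2$ and give the nodes outside $\Gamma_K$ a single state. The case $k=2$ is the approximation used in the experiments of [18]. GBP fixed-points with positive messages are stationary points with positive beliefs [18].

**Claim 2:** Let $2\le k\le K$. Consider this model on $\Gamma_K$, or on its quotient by $KL\,\mathbb Z^2$ with $L\ge3$. At every stationary point of the Kikuchi free energy with positive beliefs, the junction beliefs are those of a BP fixed-point of the model of claim 1. Hence the bound (3) and corollary 1 hold for these stationary points.

**Proof:** Join two nodes of $\Gamma_K$ by a *link* if each of their coordinates differs by at most $k-1$. The subsets of basic clusters are exactly the cliques of this link graph. In its cumulant form [10], the Kikuchi entropy is

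$$\sum_{\text{cliques }A}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}H(x_{A'}).\tag{13}$$

Choose a reference state at each node. Consistent positive beliefs have as free coordinates the numbers $b_A(x_A)$, where $A$ is a nonempty clique and $x_A$ contains no reference state. Stationarity means that the partial derivative of the free energy in each coordinate vanishes. Each derivative is a finite sum, so this also makes sense on the infinite graph.

We delete the links that are not edges of $\Gamma_K$, using a form of Welling's split move [17]. Suppose the common neighbors of a link $e=ij$ form a clique. Then $e$ lies in a unique maximal clique $r$. The terms of (13) with $e\subseteq A\subseteq r$ sum to $-I_e$, where

$$I_e=I\big(x_i;x_j\mid x_{r\setminus\{i,j\}}\big)$$

is a conditional mutual information. The following order ensures that every deletion is of this kind.

First delete the links whose ends are not on a common line of $\Gamma_K$. Relative to a junction, such a link joins $(a,0)$ to $(0,b)$ with $0<|a|,|b|<k$. Delete these in lexicographic order of $(a,b)$. When the turn of $(a,b)$ comes, its common neighbors are the junction, nodes $(a',0)$ with $a<a'<a+k$, and nodes $(0,b')$ with $b<b'<b+k$. All are within $k-1$ of the junction. They form a clique, because the links $(a',b')$ have not yet been deleted.

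Next delete the collinear links of length at least two, longest first. The common neighbors of such a link are the nodes strictly between its ends, and these form a clique.

What remains is $\Gamma_K$, for which (13) is the Bethe entropy. Therefore

$$F_{\rm Kikuchi}=F_{\rm Bethe}+\sum_{\text{deleted }e}I_e.\tag{14}$$

We show that every $I_e$ vanishes at a stationary point, by induction in the order of deletion. On the infinite graph there are finitely many types of link, and we enumerate each type in turn, so this is a well-ordering.

The earlier terms are zero by induction. They are smooth and nonnegative on positive beliefs, so their gradients are zero too. The later terms and $F_{\rm Bethe}$ do not involve the coordinates with $e\subseteq A\subseteq r$. So $I_e$ is stationary in those coordinates, which vary $b_r$ while fixing its marginals on $r\setminus i$ and $r\setminus j$. With these marginals fixed, $I_e$ is a constant minus $H(x_r)$, and is convex. A stationary point is thus a minimum. The minimum is zero, attained when $x_i$ and $x_j$ are conditionally independent.

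All the terms $I_e$ in (14) now have zero gradient, so the node and edge beliefs are stationary for $F_{\rm Bethe}$. Positive stationary points of the Bethe free energy are BP fixed-points [18, claim 1]. That correspondence is checked one node and one edge at a time, so it also holds on the infinite graph. Finally, composing the BP equations along each subdivided edge turns the $K$ channels $Q_{\rho'}$ back into $Q_\rho$. This gives (1) for the original network, with the same junction beliefs. □

The network in claim 2 depends on $K$. We do not claim that a single network defeats every cluster size.
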